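# On the role of a single example in PAC-Bayes bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among priors that ignore the sample, the expected posterior gives the smallest linear PAC-Bayes bound on average. Dziugaite, Hsu, Gharbieh, Arpino, and Roy characterized when a prior built from part of the sample does better, and exhibited a learning problem in which it does. Their proof controls the training error of a linear classifier by Gaussian and chi-squared tail bounds. We give a shorter proof that does not analyze the classifier at all. The expected bound is a total cost divided by a number of examples, so it decreases when we hand the prior one example whose information exceeds the average cost. This yields their result, for their problem and constants, under every loss with values in $[0,1]$. One application of Chebyshev's inequality then recovers their separation between vacuous and nonvacuous bounds, after a necessary change to one constant. We also show that the oracle prior is suboptimal for all parameters of the problem once the sample is large.

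## 1. INTRODUCTION

This note concerns the choice of prior in PAC-Bayes bounds (Shawe-Taylor and Williamson, 1997; McAllester, 1999). These bounds charge a learning rule $S\mapsto Q(S)$ for the Kullback–Leibler (KL) divergence between its output and a prior. Langford and Blum (2003) proposed minimizing the expected charge, which leads to the *oracle* prior $\mathbb E[Q(S)]$; see also Catoni (2007). Other work lets the prior depend on data, through sample splitting (Ambroladze et al., 2007; Negrea et al., 2019) or privacy (Dziugaite and Roy, 2018).

Dziugaite et al. (2021) showed that sample splitting can beat even the oracle prior. Their result has two parts. Their Proposition 3.1 gives a necessary and sufficient condition for a split to help. Their Lemma 3.3, which carries the difficulty, shows that a split does help in a model of stochastic gradient descent adapted from Nagarajan and Kolter (2019). Later work has refined sample splitting (Wu et al., 2024) and questioned what the resulting bounds explain (Lotfi et al., 2022; Picard-Weibel et al., 2025). We know of no proof of the result other than the original.

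We prove both parts, keeping their numbering. The proposition is a rearrangement of definitions, here as in the original. Our contribution is the proof of the lemma. The original argument:

1. computes a conditional mutual information;
2. minimizes the bound over its tradeoff parameter;
3. decomposes the classifier's margin;
4. applies a conditional Gaussian tail bound;
5. removes the conditioning with a chi-squared tail bound and a choice of truncation level;
6. evaluates the resulting upper and lower bounds numerically.

We keep the first step and replace the other five by a comparison of two averages. Moving one example into the prior cannot increase the *sum* of the training losses, and it shrinks the denominator of the bound only from $n$ to $n-1$. The move therefore pays as soon as it saves a little more than two nats of KL divergence, whatever the losses are. With the original constants, the first example saves more than seven.

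The saving is the individual-sample mutual information, which Bu et al. (2020) used to bound expected generalization error. Here it serves as a test for whether a prior can be improved.

## 2. PRELIMINARIES

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ be a sample from a space $Z$, let $\mathcal H$ be a hypothesis space, and let $\ell:\mathcal H\times Z\to[0,1]$ be a loss. Write $L_{\mathcal D}$ for risk and $L_S$ for empirical risk, both extended to distributions on $\mathcal H$ by averaging. Logarithms are natural. Fix $\delta\in(0,1)$ and put $\lambda=\log(1/\delta)$.

**Theorem 2.1** (Linear PAC-Bayes bound; McAllester, 2013, Thm. 2). *Fix $\beta\in(0,1)$ and a distribution $P$ on $\mathcal H$. With probability at least $1-\delta$, every distribution $Q$ on $\mathcal H$ satisfies*

$$
L_{\mathcal D}(Q)\le\Psi_{\beta,\delta}(Q,P;S):=\frac{L_S(Q)}{\beta}+\frac{\mathrm{KL}(Q\|P)+\lambda}{2\beta(1-\beta)|S|}.
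$$

Our proofs use only the formula for $\Psi$, not the theorem.

Fix a posterior kernel $S\mapsto Q(S)$, and let $W$ have law $Q(S)$ given $S$. For $J\subseteq[n]=\{1,\dots,n\}$, write $S_J$ for the examples with indices in $J$. The best prior based on $S_J$ is identified by a classical identity (Topsøe, 1967). We need it only in Euclidean space, and we include the proof.

**Theorem 2.2** (Oracle prior). *Let $\mathcal H=\mathbb R^d$ and fix $J$. Over all kernels $P$, the quantity $\mathbb E\,\mathrm{KL}(Q(S)\|P(S_J))$ is minimized by the conditional law $P^*(S_J)$ of $W$ given $S_J$.*

*Proof.* Work conditionally on $S_J$. If $\mathbb E\,\mathrm{KL}(Q(S)\|P)$ is finite, then $Q(S)$ a.s. has a density $q_S$ with respect to $P$, and $P^*$ has density $p=\mathbb E\,q_S$. Taking expectations of $\log q_S=\log(q_S/p)+\log p$ at $W$ gives

$$
\mathbb E\,\mathrm{KL}(Q(S)\|P)=\mathbb E\,\mathrm{KL}(Q(S)\|P^*)+\mathrm{KL}(P^*\|P).
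$$

The last term is nonnegative. ∎

## 3. DATA-DEPENDENT ORACLE PRIORS

Let $J\subseteq[n]$ have nonrandom size $m<n$. It may be random, provided it is independent of $(S,W)$, and expectations then include $J$. The prior sees $S_J$, the risk is estimated on $S\setminus S_J$, and the posterior still uses all of $S$. Fix a family $\mathcal F$ of admissible priors, and set

$$
r_J=\mathbb E\,L_{S\setminus S_J}(W),\qquad I_J=\inf_P\ \mathbb E\,\mathrm{KL}\big(Q(S)\,\|\,P(S_J,J)\big),
$$

where $P$ ranges over kernels with values in $\mathcal F$. A minimizer is a *data-dependent oracle prior in $\mathcal F$*. The best expected bound is

$$
\Phi_J(\beta):=\inf_P\ \mathbb E\,\Psi_{\beta,\delta}\big(Q(S),P(S_J,J);S\setminus S_J\big)=\frac{r_J}{\beta}+\frac{I_J+\lambda}{2\beta(1-\beta)(n-m)}. \tag{1}
$$

Data-independent priors correspond to $J=\emptyset$. Following Dziugaite et al. (2021), define the *information rate gain* and the *excess bias* by

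$$
\mathrm R=\frac{I_\emptyset}{n}-\frac{I_J}{n-m},\qquad \mathrm B=r_J-r_\emptyset .
$$

For $\mathrm R$ to be defined, $I_\emptyset$ and $I_J$ must not both be infinite. Part (a) below is their characterization. Part (b) is the test on which our proof rests.

**Proposition 3.1.**

(a) *For each $\beta\in(0,1)$, we have $\Phi_J(\beta)\le\Phi_\emptyset(\beta)$ if and only if*

$$
\mathrm R\ \ge\ 2(1-\beta)\,\mathrm B+\frac{\lambda}{n}\,\frac{m}{n-m}.
$$

(b) *Let $n\ge2$ and $I_\emptyset<\infty$. If an index $i$ satisfies*

$$
I_\emptyset-I_{\{i\}}\ >\ 2+\frac{I_\emptyset+\lambda}{n},
$$

*then $\Phi_{\{i\}}(\beta)<\Phi_\emptyset(\beta)$ for every $\beta\in(0,1)$.*

The proof is in Appendix A. The hypothesis of (b) involves neither the loss nor $\beta$. We apply it to the learning problem of Dziugaite et al. (2021), without modification. From here on, $\mathcal F$ contains all distributions.

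**Example 3.2.** Fix dimensions $K,D$, a vector $u\in\mathbb R^K$, and $\sigma,\kappa>0$. Each label $y_t$ is uniform on $\{\pm1\}$. The input is $x_t=(y_tu,\,x_{t,2})$, where $x_{t,2}\sim\mathcal N(0,(\sigma^2/D)\,\mathrm{Id}_D)$ is independent of $y_t$. The learner makes one pass with step sizes $1/t$ and adds independent noise:

$$
W=\sum_{t=1}^n\frac{y_tx_t}{t}+(0,\xi),\qquad \xi\sim\mathcal N(0,\kappa\,\mathrm{Id}_D).
$$

The posterior $Q(S)$ is the law of $W\in\mathbb R^{K+D}$ given $S$. The loss of $w$ on $(x,y)$ is $\mathbf 1\{y\langle w,x\rangle\le0\}$. ◁

Put

$$
a=\frac{\sigma^2}{2\kappa},\qquad b=\frac{a}{1+4a/D}.
$$

We will see that the whole sample costs at most $2a$ nats, while conditioning on its first example saves at least $b$.

**Lemma 3.3.** *In Example 3.2, take $n=100$, $D=1000$, $\sigma=8$, $\kappa=4$, $\delta=0.05$, or any other constants satisfying*

$$
b>2+\frac{2a+\lambda}{n}. \tag{2}
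$$

*Then, for every $K$ and $u$, the infimum*

$$
\inf_{J,\beta,P}\ \mathbb E\,\Psi_{\beta,\delta}\big(Q(S),P(S_J);S\setminus S_J\big) \tag{3}
$$

*over $J\subsetneq[n]$, $\beta\in(0,1)$, and all kernels $P$ is attained, and every minimizer has $J\ne\emptyset$. The same holds for any other loss with values in $[0,1]$.*

The proof is in Appendix B. The set $J=[n]$ is omitted because it leaves no data on which to define the bound. The original lemma asserts that, for some choice of the constants and of $u$, a nonempty $J$ attains (3) under the 0–1 loss.

## 4. SIZE AND PREVALENCE OF THE GAIN

Dziugaite et al. (2021) also report that giving the prior 24 of 100 examples lowers the expected bound from about $1.1$ to about $0.15$. An upper bound of this kind requires an estimate of the training error, and a second moment suffices. Let $\tau=\|u\|^2\sum_{t\le n}1/t$.

**Proposition 4.1.** *In Example 3.2, take $n=100$, $D=1000$, $\sigma=8$, $\kappa=4/5$, $\delta=0.05$, and $\tau=64$. Then $\Phi_\emptyset(\beta)>1.1$ for every $\beta$, whereas $\Phi_{[24]}(1/2)<0.15$.*

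These are the original constants except for $\kappa$. Appendix E shows that the printed value $\kappa=4$ does not make the oracle bound vacuous.

Mere suboptimality of the oracle prior requires no special constants.

**Proposition 4.2.** *For all $D,\sigma,\kappa,\delta$, there is an $n_0$ such that the conclusion of Lemma 3.3 holds for every $n\ge n_0$.*

The proofs are in Appendices C and D. Neither is needed for Section 3.

# Supplementary Materials

## Appendix A. Proof of Proposition 3.1

(a) By (1),

$$
2\beta(1-\beta)\big(\Phi_\emptyset(\beta)-\Phi_J(\beta)\big)=\mathrm R-2(1-\beta)\,\mathrm B-\frac{\lambda}{n}\,\frac{m}{n-m},
$$

and the factor $2\beta(1-\beta)$ is positive.

(b) Write (1) as $2\beta(1-\beta)\,\Phi_J(\beta)=T_J/(n-|J|)$, with total cost

$$
T_J=2(1-\beta)\sum_{t\notin J}\mathbb E\,\ell(W,z_t)+I_J+\lambda .
$$

Since $\ell\le1$, the hypothesis gives

$$
I_\emptyset-I_{\{i\}}>T_\emptyset/n. \tag{4}
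$$

Since $\ell\ge0$, it follows that

$$
T_{\{i\}}\le T_\emptyset-(I_\emptyset-I_{\{i\}})<\frac{n-1}{n}\,T_\emptyset .
$$

Dividing by $n-1$ yields $\Phi_{\{i\}}(\beta)<\Phi_\emptyset(\beta)$. ∎

## Appendix B. Proof of Lemma 3.3

**The information.** The vectors $g_t=y_tx_{t,2}$ are i.i.d. $\mathcal N(0,(\sigma^2/D)\,\mathrm{Id}_D)$. The first block of $W$ is deterministic, and the second is

$$
X=\xi+\sum_{t=1}^n g_t/t .
$$

Put $s_J=\sum_{t\in[n]\setminus J}t^{-2}$, and note that $s_J<2$. Given $S$, the vector $X$ is isotropic Gaussian with variance $\kappa$ per coordinate. Given only $S_J$, it is isotropic Gaussian with variance $v_J=\kappa+\sigma^2s_J/D$. The logarithm of the ratio of these two densities, evaluated at $X$, is

$$
\frac D2\log\frac{v_J}{\kappa}-\frac{\|X-\mathbb E[X\mid S]\|^2}{2\kappa}+\frac{\|X-\mathbb E[X\mid S_J]\|^2}{2v_J}.
$$

The last two fractions each have mean $D/2$. Theorem 2.2 therefore gives

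$$
I_J=f(s_J),\qquad f(s)=\frac D2\log\Big(1+\frac{2as}{D}\Big).
$$

This is the Gaussian channel formula (Cover and Thomas, 2006, Ch. 9), which the original proof also derives. We use only that

$$
f(0)=0\qquad\text{and}\qquad b\le f'(s)=\frac{a}{1+2as/D}\le a\quad\text{for } s\in[0,2]. \tag{5}
$$

**The comparison.** Since $s_\emptyset<2$ and $s_\emptyset-s_{\{1\}}=1$, (5) gives

$$
I_\emptyset\le2a,\qquad I_\emptyset-I_{\{1\}}\ge b. \tag{6}
$$

Condition (2) forces $n\ge2$, because $b\le a$. By (6), it also implies the hypothesis of Proposition 3.1(b) for $i=1$. Thus $J=\{1\}$ strictly beats $J=\emptyset$ at every $\beta$, and no minimizer has $J=\emptyset$.

The listed constants have $a=8$, $b=8/1.032>7$, and $\lambda=\log20<3$. The right side of (2) is then below $2.19$, so (2) holds.

**Attainment.** There are finitely many sets $J$. For each, Theorem 2.2 supplies an optimal prior. The function $\Phi_J$ is continuous on $(0,1)$ and, since $\lambda>0$, tends to infinity at both endpoints. Hence (3) is attained. ∎

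## Appendix C. Proof of Proposition 4.1

As in the original proof, we separate an example's own contribution to its margin:

$$
y_i\langle W,x_i\rangle=\tau+\|g_i\|^2/i+N_i,\qquad N_i=\langle X-g_i/i,\ g_i\rangle .
$$

The two vectors defining $N_i$ are independent centered Gaussians. So $N_i$ is symmetric, with variance $\sigma^2v_{\{i\}}$. A mistake requires $N_i\le-\tau$. By symmetry and Chebyshev's inequality, every $J$ satisfies

$$
r_J\le\frac{\sigma^2(\kappa+2\sigma^2/D)}{2\tau^2}=\frac{\kappa+0.128}{128}. \tag{7}
$$

With $\kappa=4/5$, we have $a=40$, $b=40/1.16>34$, and $r_J<1/128$. Also $2<\lambda<3$. The bound $\sum_{t>m}t^{-2}<1/m$ gives $s_{[24]}<1/24$ and $s_\emptyset>\pi^2/6-1/100>1.6$. By (5), $I_{[24]}<2$ and $I_\emptyset>54$. Using $2\beta(1-\beta)\le1/2$ in (1), we conclude that

$$
\Phi_\emptyset(\beta)>\frac{2(54+2)}{100}>1.1,\qquad \Phi_{[24]}(1/2)<\frac{2}{128}+\frac{2(2+3)}{76}<0.15 .
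$$

∎

## Appendix D. Proof of Proposition 4.2

Attainment was shown in Appendix B without using (2). Put $r=r_\emptyset$ and $C=(I_\emptyset+\lambda)/n$, and let $\beta$ minimize

$$
\Phi_\emptyset(\beta)=\frac{2r+C}{2\beta}+\frac{C}{2(1-\beta)} .
$$

The derivative vanishes there, so $(2r+C)(1-\beta)^2=C\beta^2\le C$. Since $0\le r\le1$, this gives $2(1-\beta)r\le\sqrt{2C}$. At this $\beta$, therefore,

$$
T_\emptyset/n=2(1-\beta)r+C\le\sqrt{2C}+C .
$$

By (6), $C\le(2a+\lambda)/n$ and $I_\emptyset-I_{\{1\}}\ge b>0$. Hence (4) holds at this $\beta$, with $i=1$, once $n$ exceeds a threshold depending only on $a$, $b$, and $\lambda$. The argument following (4) gives $\Phi_{\{1\}}(\beta)<\Phi_\emptyset(\beta)=\min\Phi_\emptyset$. ∎

## Appendix E. Frequently Asked Questions

**Why does Lemma 3.3 need no estimate of the training error?** The original proof bounds $\Phi_J$ from above and $\Phi_\emptyset$ from below, discarding the training error from the latter. It must then show that the training error in the former is small. When the two are compared at the same $\beta$, their total costs share all but one loss term, and the shared terms cancel.

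**Why does Proposition 4.1 change $\kappa$?** Take the printed value $\kappa=4$, with $\xi$ of covariance $\kappa\,\mathrm{Id}_D$ as stated, and keep the other constants. Then (6) gives $I_\emptyset\le16$ and (7) gives $r_\emptyset<0.033$. Thus

$$
\Phi_\emptyset(1/2)<0.066+\frac{2(16+3)}{100}<0.45,
$$

so the oracle bound is not vacuous at those constants. The original lemma remains true there, by Lemma 3.3. Both reported values, $1.1$ and $0.15$, hold as strict bounds at $\kappa=4/5$.
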